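# A Tight Conditional Lower Bound for Comparison-Based Complete-Linkage Clustering of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhulipala, Eisenstat, Łącki, Mirrokni and Shi showed that hierarchical agglomerative clustering (HAC) of a graph with $n$ vertices and $m$ edges takes $O(m\log n)$ expected time for every reducible triangle-based linkage measure, including complete-linkage. We prove that for complete-linkage this is optimal among comparison-based algorithms when $n\le m\le n^{1+\gamma}$, for some constant $\gamma>0$. The proof assumes that one-way functions exist and that, at some polynomially small edge density, planted cliques cannot be detected in cubic time. It shows that every fast algorithm makes $\Omega(m\log n)$ comparisons.

We also prove, unconditionally, that $O(m+n\log n)$ expected comparisons suffice for every measure in this class if running time is unrestricted. If $\mathsf P=\mathsf{NP}$, polynomial time is enough. Under our assumptions, therefore, fast algorithms for complete-linkage must make asymptotically more comparisons than slow ones.

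## 1 Introduction

Hierarchical agglomerative clustering builds a tree of clusters by starting from singletons and repeatedly joining the most similar pair. A *linkage measure* determines the similarity of two clusters. Large inputs are usually given as sparse similarity graphs, so the running time is measured in the number of edges $m$ as well as the number of vertices $n$.

Dhulipala et al. [9] identified a class of measures, called *triangle-based*, for which graph HAC runs in $O(m\log n)$ expected time. The class contains single-, complete- and WPGMA-linkage. Their algorithm only compares weights and passes them to the linkage measure.

The evident lower bound for such algorithms is $\Omega(m+n\log n)$, and two familiar cases meet it. Single-linkage takes $O(m+n\log n)$ time by a spanning tree computation [13]. On complete graphs, the nearest-neighbor chain algorithm takes $O(m)$ time for all three measures.

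This raises two questions. Can complete-linkage on sparse graphs be computed in $o(m\log n)$ time? Can it at least be computed with $o(m\log n)$ comparisons? We give a conditional no to the first question, for comparison-based algorithms, and an unconditional yes to the second whenever $m/n\to\infty$.

### 1.1 Our Contributions

**A matching lower bound.** Assume that one-way functions exist and that the sparse planted clique hypothesis $\mathrm{PC}(3)$ of Section 1.3 holds. We show that comparison-based complete-linkage HAC needs $\Omega(m\log n)$ expected time for $n\le m\le n^{1+\gamma}$ (Theorem 3.7). This holds for randomized algorithms with bounded error and does not restrict their data structures. If the hypothesis holds for every polynomial time bound, then every polynomial-time algorithm makes $\Omega(m\log n)$ comparisons, with $\gamma$ and the constant depending on its exponent.

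**The comparison complexity.** For every reducible triangle-based measure, we give an algorithm that is always correct and makes $O(m+n\log n)$ comparisons in expectation, which is optimal (Theorem 4.2). It takes exponential time as stated, and polynomial time if $\mathsf P=\mathsf{NP}$. Consequently, no decision-tree lower bound can establish our first result. Moreover, proving the comparison bound for all polynomial-time algorithms without assumptions would separate $\mathsf P$ from $\mathsf{NP}$.

### 1.2 Related Work

Earlier lower bounds for graph HAC concern other measures or other settings. Bateni et al. [2] proved a conditional $n^{3/2-\epsilon}$ bound for combinatorial average-linkage algorithms. Tseng et al. [21] proved conditional bounds for dynamic HAC, including complete-linkage. Dhulipala et al. [10] encoded circuits in HAC instances to prove $\mathsf P$-completeness results. Ghoshdastidar et al. [14] counted the comparisons used by complete-linkage when all pairwise similarities are present. We know of no earlier lower bound above $m+n\log n$ for static complete-linkage on graphs.

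Cryptographic gaps between information and computation are known for sample complexity [7, 19] and for query and communication complexity [17]. Those works design a problem to exhibit the gap, whereas our problem is fixed in advance.

Our lower bound starts from the tradeoff between deletions and minimum queries in priority queues, studied by Brodal et al. [4]. It also uses the simulation of circuits by greedy independent sets [6] and linear resilient functions [5]. Our upper bound is in the spirit of Fredman's method for sorting under restricted outcomes [12], and its analysis is a weighted-majority argument [18].

### 1.3 Preliminaries

Graphs are connected and logarithms are binary. A *comparison-based* algorithm is a randomized word-RAM algorithm that reads the graph freely, but can only compare two weights or apply the linkage measure to them. For complete-linkage the latter operation is itself a comparison. The output is the list of merges, and must be correct with probability at least $2/3$.

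**Hypothesis $\mathrm{PC}(b)$.** *There is a rational $\delta\in(0,1/10]$ such that every randomized $O(N^b)$-time algorithm has advantage $o(1)$ in distinguishing $G(N,N^{-\delta})$ from the same graph with a clique planted on $\lceil N^\delta\rceil$ random vertices.*

The fastest algorithms known to us take time $N^{\Theta(1/\delta)}$, which is consistent with $\mathrm{PC}(b)$ for every $b$. For small $\delta$, de Rezende et al. [8] prove an $N^{\Omega(1/\delta)}$ lower bound for refuting such a clique in Sherali–Adams with bounded coefficients. Statistical-query bounds are known for the bipartite version [11]. The analogous hypothesis has been used at constant densities [15] and at density $2^{-\log^{0.99}N}$ [1]. We do not know how to derive $\mathrm{PC}(b)$ from the usual conjecture at density $1/2$.

We use three standard tools.

**Generators.** Our one-way functions are secure against polynomial-size circuits. By [16] and iteration of a generator with one bit of stretch, their existence gives a constant $a\ge1$ with the following property. For every $\ell=q^{O(1)}$ there is a map $\mathrm{PRG}:\{0,1\}^q\to\{0,1\}^\ell$ whose circuit can be built in $O(\ell q^a)$ time. Circuits of size $q^{O(1)}$ distinguish its output from uniform with advantage $o(1)$.

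**Routing.** For a power of two $F$, the Beneš network [3] has $F$ inputs, $F$ outputs, and $O(F\log F)$ nodes and links. Every matching of inputs to outputs is realized by node-disjoint paths, which can be found in $O(F\log F)$ time.

**Poisson samples.** Let $\Pi$ be a multiset of $\mathrm{Poisson}(\lambda)$ independent samples from a finite distribution, and let $B'$ be one more independent sample. The Mecke identity states that, for every $f$,

$$\mathbb E\sum_{B\in\Pi}f(\Pi,B)=\lambda\,\mathbb E f(\Pi+B',B').\tag{1}$$

## 2 Graph-Based HAC

A *bundle* is the nonempty set of edges between two current clusters. Initially every edge is a bundle. Each step of HAC merges the two clusters joined by the heaviest bundle.

**Linkage Measures.** When $X$ and $Y$ merge, the two bundles joining them to a common neighbor are replaced by their union. Under a *triangle-based* measure $\mathcal L$ [9], the union of bundles with weights $w_1,w_2$ gets weight $\mathcal L(w_1,w_2)$, and all other bundles keep their weights. The measure is *reducible* if $\mathcal L(w_1,w_2)\le\max(w_1,w_2)$. Single-, complete- and WPGMA-linkage use the maximum, minimum and mean, respectively.

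We think of negated weights as times, so heavier edges are *earlier*.

**Lemma 2.1.** *With distinct weights, complete-linkage HAC is equivalent to the following sweep. Visit the edges from earliest to latest. An edge* fires*, merging the clusters of its endpoints, exactly when these clusters are different and no later edge joins them.*

*Proof.* During the sweep every bundle contains an unvisited edge. Indeed, a bundle is contracted when its last edge is visited, and taking unions preserves the property. So when an edge fires, its bundle is the one whose last edge is earliest. ∎

## 3 A Lower Bound for Complete-Linkage

**Overview.** Suppose that a priority queue holds $K^2$ items, which are deleted in $q$ unpredictable batches, roughly in sorted order. Knowing the best remaining item after each batch then costs about $K^2\log q$ comparisons. We reproduce this effect in HAC. The items are the edges of a complete bipartite graph, and we delete one by making it parallel to a very late edge.

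There are two obstacles. First, we have far fewer merges than items, so each batch must consist of large structured pieces. An algorithm that recognized the pieces could predict the weights. We make the pieces planted cliques.

Second, the whole graph is visible from the start. We therefore encrypt the description of each batch and let HAC itself decrypt it. The key is stored in a few undeleted items, called *needles*. A correct algorithm must locate many needles precisely, and a fast one cannot tell them apart from the other items.

### 3.1 Construction

Let $\delta$ and $a$ be as in Section 1.3. For large $N$, set

$$p=N^{-\delta},\quad k=\lceil N^\delta\rceil+2,\quad K=\lceil N/p^2\rceil,\quad q=\lfloor p^{-1/(2a+10)}\rfloor,\quad \Lambda=\frac{K^2}{4qk^2}.$$

Thus $K^2=O(N^{2.4})$ and $N^{\Omega(1)}\le q\le N^{1/120}$. Time is divided into rounds $1,\dots,q$. A *wall* is an edge that comes after all rounds.

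**Cells and Tests.** The *core* is a complete bipartite graph with sides $U=\mathbb Z_K$ and $V$, where $|V|=K$. Its edges are called *cells*.

For $t<q$, the *tests* of round $t$ are the pairs $\{u,u+j\}\subset U$ with $(t-1)q^2<j\le tq^2$. No pair is tested twice, since $q^3<K/2$. A *wedge* of round $t$ consists of two cells $uv$ and $u'v$ such that $\{u,u'\}$ is a test of round $t$. Every cell lies in exactly $2q^2$ wedges of each round $t<q$.

**Random Data.** Let $\omega$ consist of the following independent choices.

- For each $t\le q$, a multiset $\Pi_t$ of $\mathrm{Poisson}(\Lambda)$ uniformly random $k$-subsets of $U\cup V$, called *blocks*.
- For each $t\le q$, a random graph $Y_t$ on $U\cup V$ with edge probability $p$.
- For each $t<q$, a multiset of $\mathrm{Poisson}(q^2)$ *candidates*. Each is a uniformly random wedge of round $t$ together with a uniformly random bit.
- For each test $\tau$, a uniformly random vector $r_\tau\in\mathbb F_2^q$.

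Let $S_t$ be the set of cells that belong to $Y_t$ or lie inside a block of $\Pi_t$. A cell is *covered* if it belongs to some $S_t$. A candidate is a *needle* if neither of its cells is covered and it shares no vertex with another candidate of any round.

A covered cell is placed in the first round $t$ for which it belongs to $S_t$. Both cells of a needle of round $t$ are placed in round $t$ if its bit is 1, and in round $t+1$ if its bit is 0. All other cells are walls.

A test is *positive* if it is the test of a needle with bit 1. The *key* $\kappa_t$ is the sum of $r_\tau$ over the positive tests of round $t$. We set $\kappa_0=0$.

**Erasers.** Round $t$ is *regular* if $|\Pi_t|\le2\Lambda$, the graph $Y_t$ contains at most $2pK^2$ cells, and each core vertex lies in at most $4pK$ blocks of $\Pi_t$ and cells of $Y_t$ in total. By Chernoff bounds, all rounds are regular with probability $1-o(1)$.

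Each round has its own *erasers*: $\lfloor2\Lambda\rfloor$ complete bipartite graphs with $k$ vertices per side, and $\lfloor2pK^2\rfloor$ single edges. All their edges are walls.

Each round also has a Beneš network, where $F$ is the least power of two that is at least $8pK^2$. The eraser vertices, of which there are at most $5pK^2$, are identified with distinct inputs. Each core vertex is identified with $\lfloor4pK\rfloor$ outputs. Every link is subdivided by a new vertex, its *switch*.

In a regular round, assign a separate eraser to each block of $\Pi_t$ and to each cell of $Y_t$. Match the $U$-vertices of that block or cell to distinct vertices on one side of its eraser, and its $V$-vertices to distinct vertices on the other side. Route all these pairs through the network by a fixed rule. The resulting *chosen paths* are disjoint except at their core endpoints.

The *message* $M_t$ has one bit per switch, which is 0 exactly for the switches on chosen paths. In a round that is not regular, $M_t$ is all ones. The *ciphertext* is

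$$C_t=M_t\oplus\mathrm{PRG}(\kappa_{t-1}).$$

**Circuits.** Round $t$ has a circuit of NOR gates with fan-in at most two, where a gate without inputs has value 1. The circuit has an input $z_\tau$ for each test $\tau$ of round $t-1$, and computes

$$C_t\oplus\mathrm{PRG}\Big(\sum_\tau z_\tau r_\tau\Big).$$

Its output gates feed no other gate and are not fed directly by inputs.

We add every input and gate to the graph as a vertex, and every wire as a wall. The output gates are identified with the switches of round $t$. We also add one vertex $s$, with a wall to every core vertex and every network node. Finally, for each test $\tau$ we fix an order $(u,u')$ of its two vertices and add the wall $z_\tau u$.

**Order of the Edges.** Round $t$ consists of the following edges, in this order:

1. an edge $gs$ for each gate $g$ of its circuit, in topological order;
2. the two network edges at each of its switches;
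3. the cells placed in round $t$;
4. for each of its tests $\tau=(u,u')$, the edge $z_\tau u'$ followed by the edge $z_\tau s$.

All remaining ties, including those among walls, are broken by a fixed order on edge names. Call the resulting instance $I(\omega)$. Its unweighted graph depends only on the vectors and the ciphertexts.

**Lemma 3.1.** *For large $N$, the instance has at most $2K^2$ edges and at most $(K^2)^{1-\delta/5}$ vertices, and it can be generated in $\tilde O(qK^2)$ time. If all rounds are regular, then a test $\tau$ is positive if and only if the first merge of $z_\tau$ is with the cluster of $s$.*

The proof follows the sweep and is given in the appendix. In particular, a correct output reveals the bit of every needle.

### 3.2 Analysis

Fix $c\ge1$, and assume one-way functions and $\mathrm{PC}(5c/2)$. Let $\mathcal A$ be a comparison-based algorithm that is stopped after $O(K^{2c})$ steps. We include its coins in $\omega$, and we assume that it never compares an edge with itself.

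Fix a round $t<q$. For a set $Z$ of cells, let $I_t(\omega,Z)$ be the instance constructed after adding $Z$ to $S_{t+1}$ while leaving all messages unchanged. For a cell $y$, let $B_y$ be a uniformly random block containing $y$. We write $\omega+B_y$ for $\omega$ with this block added to $\Pi_{t+1}$.

The following definitions are relative to $t$.

- A comparison *exposes* a cell if it compares that cell with an edge of round $t$ or $t+1$. It exposes a needle if it exposes one of the needle's cells.
- A comparison is *early* if fewer than $h=\lfloor q^2/32\rfloor$ needles of round $t$ were exposed before it. The early comparisons form a prefix of the execution.
- The *record* lists the early comparisons and the cells that each of them exposes.

The bits of the needles of round $t$ affect the instance in only two ways. They affect $C_{t+1}$, and they move cells between rounds $t$ and $t+1$. Hence they do not affect which cells a given comparison exposes, and its outcome depends only on the bits of the needles it exposes. Given $C_{t+1}$ and all data other than these bits, we can therefore compute the record by reading a bit only when its needle is exposed. This reads at most $h+1$ bits.

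**Lemma 3.2.** *Consider $I_t(\omega',Z)$, where $|Z|\le2$ and $\omega'$ is $\omega$ with at most one extra block. Suppose that $Z$ and the extra block are independent of $\omega$.*

1. *Condition on everything except the bits of the needles of round $t$. With probability $1-o(1)$ over this conditioning, there are more than $2h$ such needles, and any procedure that is given $\kappa_t$ and adaptively reads at most $2h$ of their bits sees a uniform key and independent fair bits.*
2. *Replacing $C_{t+1}$ by a uniform string changes the probability of any polynomial-time predicate of the record by $o(1)$.*

*Proof.* If the rounds of $\omega$ are regular, the number of covered cells is at most

$$q(2\Lambda k^2/4+2pK^2)+k^2+2\le K^2/4.$$

At least half of the wedges of round $t$ then have no covered cell. The probability that some two candidates share a vertex is $O(q^6/K)=o(1)$. So with probability $1-o(1)$, round $t$ has at least $q^2/4$ needles.

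These needles have distinct tests, so their vectors are independent and uniform. A fixed nonzero linear functional is nonzero on at most $2h\le q^2/16$ of them with probability $e^{-\Omega(q^2)}$. By a union bound over the $2^q$ functionals, with probability $1-o(1)$ the vectors still span $\mathbb F_2^q$ after any $2h$ of them are removed.

In that case, any $j\le2h$ specified bits and the key take any specified values with probability $2^{-j-q}$. Every transcript of an adaptive procedure is an event of this form. This proves the first claim.

For the second claim, fix such a conditioning. By the first claim, the record has the same distribution if $\kappa_t$ is uniform and each read is answered by a fresh coin. It is then computed from $\mathrm{PRG}(\kappa_t)$ by a randomized circuit of size $q^{O(1)}$, so we may replace $\mathrm{PRG}(\kappa_t)$ by a uniform string. This gives exactly the distribution of the record under a uniform $C_{t+1}$. ∎

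Next we show that a correct algorithm often exposes two extra cells that look like a needle.

**Lemma 3.3.** *Suppose that $\mathcal A$ is correct on $I(\omega)$ with probability at least $1/2$. Let $x,y$ be the cells of a uniformly random wedge of round $t$, in random order. Then on $I_t(\omega,\{x,y\})$, an early comparison exposes $x$ with probability at least $1/128-o(1)$.*

*Proof.* First consider $I(\omega)$. If $\mathcal A$ stops after exposing fewer than $h$ needles of round $t$, read the bits of $h$ further needles. Outside an event of probability $o(1)$, a correct output determines these bits (Lemma 3.1), yet they are fair and independent of the output (Lemma 3.2). Hence the early comparisons expose at least $h$ needles with probability at least $1/2-o(1)$.

By Lemma 3.2, each bit is fair at the moment it is read. The expected number of needles of round $t$ that have bit 0 and are exposed early is therefore at least $(1/4-o(1))h$.

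Now apply (1) to the candidates of round $t$. An additional candidate with a uniform wedge $\{x,y\}$ and bit 0 becomes a needle and is exposed early with probability at least

$$2\cdot(1/4-o(1))\,h/q^2=1/64-o(1).$$

When it becomes a needle, it is disjoint from all other candidates and adds nothing to the key. The instance is then exactly $I_t(\omega,\{x,y\})$. Ceasing to count this wedge as a needle can only lengthen the early prefix. The claim follows by the symmetry of $x$ and $y$. ∎

The planted clique hypothesis enters through the next lemma, which is proved in the appendix.

**Lemma 3.4.** *Let $y$ be a cell, and let $Y$ be a random graph on $U\cup V$ with edge probability $p$. There is a randomized $\tilde O(K^2)$-time map that, up to total variation distance $o(1)$, sends $G(N,p)$ to $Y\cup\{y\}$ and sends $G(N,p)$ with a planted $(k-2)$-clique to the union of $Y$ and a clique on $B_y$.*

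**Lemma 3.5.** *Let $t$ and two cells $x,y$, possibly equal, be sampled in $O(K^2)$ time independently of $\omega$. Let $Z$ be $\emptyset$ or $\{x\}$. Every linear-time predicate of $x$ and the record has the same probability, up to $o(1)$, on $I_t(\omega,Z\cup\{y\})$ and on $I_t(\omega+B_y,Z)$.*

*Proof.* By Lemma 3.2, we may make $C_{t+1}$ uniform in both experiments. Then $M_{t+1}$ is no longer used, so $\Pi_{t+1}$ and $Y_{t+1}$ matter only through the set $S_{t+1}$.

The two experiments are now a single procedure applied to the two graphs of Lemma 3.4. The procedure uses its input in place of $Y_{t+1}$, samples everything else, adds $Z$ to $S_{t+1}$, builds the instance, runs $\mathcal A$, and evaluates the predicate. With sampling error $o(1)$, this takes time $\tilde O(qK^2+K^{2c})=O(N^{5c/2})$. Its advantage is $o(1)$ by Lemma 3.4 and $\mathrm{PC}(5c/2)$. ∎

**Lemma 3.6.** *There is an $\epsilon>0$ such that the following holds for all large $N$. If $\mathcal A$ is correct on $I(\omega)$ with probability at least $1/2$, then it makes at least $\epsilon K^2\log K$ comparisons on $I(\omega)$ in expectation.*

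*Proof.* Choose $t$ uniformly from $\{1,\dots,q-1\}$, and choose $x,y$ as in Lemma 3.3. Then $x$ is a uniform cell, independent of $t$. Given $t$ and $x$, the cell $y$ is uniform among $D=2q^2$ *partners*, all of which share their endpoint in $V$ with $x$.

*Step 1: removing $y$.* By Lemmas 3.3 and 3.5, the cell $x$ is exposed early on $I_t(\omega+B_y,\{x\})$ with probability at least $1/128-o(1)$. We show that the extra block is statistically invisible.

Fix $t$ and $x$. A uniform block contains a given cell with probability

$$\theta=\frac{k(k-1)}{2K(2K-1)},\qquad\text{so}\qquad\Lambda\theta=\frac{1+o(1)}{16q}.$$

Let $X$ count the pairs consisting of a block of $\Pi_{t+1}$ and a partner inside it. By (1), the law of $\Pi_{t+1}+B_y$ has density $X/\mathbb EX$ with respect to the law of $\Pi_{t+1}$. A block contains two given partners with probability at most $\theta k/K$. Since $X$ is a compound Poisson variable,

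$$\mathbb EX=\Lambda\theta D,\qquad \operatorname{Var}X\le\Lambda\theta D\,(1+Dk/K).$$

The density therefore has variance $O(q/D+qk/K)=o(1)$. Hence $x$ is exposed early on $I_t(\omega,\{x\})$ with probability at least $1/128-o(1)$.

*Step 2: exposing $x$ requires a search.* Fix $\omega$ and $x$, and let $t$ vary. The instances $I_t(\omega,\{x\})$ have the same covered cells. They therefore have the same needles, keys and graph, and differ only in the time of $x$.

On these instances $\mathcal A$ acts as a binary decision tree, each node of which compares $x$ with a fixed edge. Put $d=\lfloor\frac12\log q\rfloor$. The first $d$ levels contain fewer than $\sqrt q$ nodes, and each node exposes $x$ for at most two values of $t$. So $x$ is exposed within its first $d$ comparisons with probability at most $2\sqrt q/(q-1)=o(1)$.

It follows that $x$ takes part in more than $d$ early comparisons on $I_t(\omega,\{x\})$ with probability at least $1/128-o(1)$.

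*Step 3: passing to the cells of blocks.* Call a cell *heavy* if it takes part in more than $d$ comparisons. Apply Lemma 3.5 with $y=x$ and $Z=\emptyset$ to the event from Step 2. It shows that $x$ is heavy on $I(\omega+B_x)$ with probability at least $1/128-o(1)$.

Let $\operatorname{cov}(x)$ be the number of blocks of $\omega$ that contain $x$. Applying (1) to each of $\Pi_2,\dots,\Pi_q$ gives, on $I(\omega)$,

$$\mathbb E\sum_{x\text{ heavy}}\operatorname{cov}(x)\ \ge\ (q-1)\Lambda\theta K^2\left(\frac1{128}-o(1)\right)=\Omega(K^2).$$

Each $\operatorname{cov}(x)$ is Poisson with mean less than 1, so $\mathbb E\sum_x\operatorname{cov}(x)^2\le2K^2$. By Cauchy–Schwarz, the expected number of heavy cells is $\Omega(K^2)$. A comparison involves at most two cells, and $d=\Omega(\log K)$. ∎

**Theorem 3.7.** *Assume that one-way functions exist. In each of the following cases there is a $\gamma>0$ such that the bound holds for $n\le m\le n^{1+\gamma}$, in the worst case over graphs with at most $n$ vertices and at most $m$ edges.*

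1. *Under $\mathrm{PC}(3)$, every comparison-based algorithm for complete-linkage HAC takes $\Omega(m\log n)$ expected time.*
2. *Under $\mathrm{PC}(5c/2)$, where $c\ge1$, every such algorithm with expected running time $O(m^c)$ makes $\Omega(m\log n)$ comparisons in expectation.*

*Proof.* Put $\gamma=\delta/5$ and take the largest $N$ with $2K^2\le m$. Then $K^2=\Theta(m)$. By Lemma 3.1, the instances have at most $m$ edges and at most $m^{1-\gamma}\le n$ vertices.

For the second claim, stop the algorithm at six times the bound on its expected running time. It remains correct with probability at least $2/3-1/6=1/2$, so Lemma 3.6 applies.

For the first claim, we are done if the expected time on some instance exceeds $K^{12/5}$. Otherwise, stop the algorithm after $6K^{12/5}$ steps and apply Lemma 3.6 with $c=6/5$. ∎

## 4 Triangle-Based Linkage with Few Comparisons

**Overview.** A bundle needs to be located only precisely enough to show that it does not become the earliest bundle while it exists. The step at which it disappears is determined by the merge sequence, which has an $O(n\log n)$-bit description. We keep a weighted collection of all possible futures and compare each bundle with their median prediction. An incorrect prediction changes the weights enough to pay for the comparisons it used.

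### 4.1 Algorithm

Fix a reducible triangle-based measure. At most $2m$ bundles are ever created, and we number them in order of creation, using a fixed rule within each step. Let $\prec$ order them by time, breaking ties by number. Let $y_i$ be the $\prec$-first bundle present at step $i$, which is the one that HAC contracts. A new bundle is no earlier than one of its two parts and has a larger number. Hence $y_1\prec\dots\prec y_{n-1}$.

**Splitters.** Mark each number in $\{1,\dots,2m\}$ independently with probability $1/\log m$. When a bundle with a marked number is created, insert it by binary search into a sorted list of *splitters*. It stays in this list permanently. The list begins with a sentinel that precedes every bundle.

The *floor* of a bundle $x$ is the last splitter $\sigma\preceq x$ in the current list. Each present bundle $x$ stores a splitter $\operatorname{low}(x)\preceq x$, initially the sentinel. Once $x$ is declared *tight*, we keep $\operatorname{low}(x)$ equal to its floor. To do so, we compare each new splitter with the tight bundles whose floor was its predecessor.

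**Scenarios.** A *scenario* consists of an ordered spanning tree and a value $\nu(\sigma)\in\{1,\dots,n\}$ for each marked number $\sigma$. The sentinel has $\nu=0$.

Contracting the tree edges in order defines a merge sequence. For a set of edges $x$, let $e(x)$ be the last step of this sequence at whose start $x$ is a bundle, or 0 if there is none. The scenario's *prediction* for $x$ is the last current splitter $\sigma$ with $\nu(\sigma)\le e(x)$. Computing a prediction needs no comparisons. Each scenario has a *mass*, initially 1.

**Algorithm 1: Refine($x$)**

1. Choose a splitter $\mu$ such that scenarios predicting $\succeq\mu$ for $x$ hold at least $1/3$ of the mass, and those predicting $\succ\mu$ hold at most $2/3$. A weighted median qualifies.
2. Compare $x$ with $\mu$ and with the next splitter $\mu^+$, taking $\mu^+=\infty$ if there is none.
3. If $x\prec\mu$, set the mass of every scenario predicting $\succeq\mu$ to zero.
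4. If $\mu\preceq x\prec\mu^+$, set $\operatorname{low}(x)=\mu$ and declare $x$ tight.
5. If $\mu^+\preceq x$, set $\operatorname{low}(x)=\mu^+$ and double the mass of every scenario predicting $\succ\mu$.

**Algorithm 2: One step of HAC**

1. While some present bundle with the earliest value of $\operatorname{low}$ is not tight, refine it.
2. Scan the bundles with the earliest value of $\operatorname{low}$ and contract the first of them under $\prec$.
3. Create the new bundles using $\mathcal L$, and insert any new splitters.

### 4.2 Analysis

**Lemma 4.1.** *If there are $H$ scenarios, then Refine is called $O(m+\log H)$ times.*

*Proof.* Define the *true scenario* as follows. Its $i$-th tree edge belongs to $y_i$. Its value $\nu(\sigma)$ is the least $i$ with $\sigma\preceq y_i$, or $n$ if there is no such $i$ or $\sigma$ is never created. Since the $y_i$ increase, its prediction for a present bundle $x$ is the last splitter that is $\preceq y_{e(x)}$. We have $y_{e(x)}\preceq x$, so Line 3 never removes its mass.

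Suppose that a call on $x$ executes Line 5, and that $x$ is refined again, the next time being in step $i$. At that moment $\operatorname{low}(x)=\mu^+$ is earliest, so

$$\mu^+\preceq\operatorname{low}(y_i)\preceq y_i\preceq y_{e(x)}.$$

In the earlier call, the true scenario therefore predicted $\succ\mu$, and its mass was doubled. This applies to all but at most one execution of Line 5 per bundle.

At any moment, let $\alpha$ and $\beta$ count the executions of Lines 3 and 5. These lines multiply the total mass by at most $2/3$ and $5/3$, respectively. Hence

$$2^{\beta-2m}\le H\,(2/3)^\alpha(5/3)^\beta,$$

which gives $\alpha\log(3/2)+\beta\log(6/5)\le2m+\log H$. Line 4 is executed at most once per bundle. ∎

**Theorem 4.2.** *For every reducible triangle-based measure, there is a comparison-based HAC algorithm that is always correct, evaluates $\mathcal L$ at most $m$ times, and makes $O(m+n\log n)$ comparisons in expectation. This number of comparisons is optimal. If $\mathsf P=\mathsf{NP}$, the algorithm can be implemented in polynomial time.*

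*Proof.* The loop in Algorithm 2 ends by Lemma 4.1. Let $\sigma$ be the earliest value of $\operatorname{low}$ at that point. The scanned bundles are tight, so they precede the splitter after $\sigma$. No other present bundle does. The scan therefore finds $y_i$.

We have $\mathbb E\log H\le n\log m+(2m/\log m)\log n=O(m+n\log n)$, which bounds the cost of refinements.

The bundles, their numbers and the order $\prec$ do not depend on the marks. So among the bundles created up to any given point, the run of unmarked bundles on either side of a given bundle has expected length $O(\log m)$. Each scan thus costs $O(\log m)$ comparisons in expectation. So does each splitter insertion, including the updates to tight bundles. There are $n-1$ scans and, in expectation, $O(m/\log m)$ insertions.

For optimality, the first merge identifies a heaviest edge, and on a star the merges sort the edges.

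Finally, the mass of a scenario is a nonnegative integer computable in polynomial time from the history of refinements. The total mass predicting $\succeq\mu$ is therefore a $\#\mathsf P$ function. Stockmeyer [20] approximates any such function within a factor of $1.01$ in polynomial time with a $\Sigma_2^p$ oracle. If $\mathsf P=\mathsf{NP}$, the oracle is unnecessary. The last splitter whose estimated share of the mass is at least $1/2$ is then a valid choice of $\mu$, and all other operations take polynomial time. ∎

## 5 Conclusion

Assuming one-way functions and $\mathrm{PC}(3)$, the $O(m\log n)$ bound of [9] is optimal for comparison-based complete-linkage on graphs with $n\le m\le n^{1+\gamma}$. The obstruction is computational, since $O(m+n\log n)$ comparisons determine the answer.

Our lower bound does not cover denser graphs, algorithms that inspect the bits of the weights, or algorithms specific to WPGMA-linkage. It would also be interesting to base it on one-way functions alone, or on planted clique at density $1/2$.

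## A Deferred Proofs

### A.1 Proof of Lemma 3.1

**Size.** Each round uses $O(Kq^3)$ vertices for its tests and for computing the key. It uses $O(pK^2q^a\log K)$ vertices for its network and generator. By the choice of $q$, the total is

$$O(Kq^4+pK^2q^{a+1}\log K)=o(K^2\sqrt p).$$

This is at most $(K^2)^{1-\delta/5}$, because $K^2\le N^{5/2}$ for large $N$.

There are $K^2$ cells and at most $q(2\Lambda k^2+2pK^2)=(1/2+o(1))K^2$ eraser edges. The number of other edges is linear in the number of vertices. Sampling and building one round takes $\tilde O(K^2)$ time.

**The Sweep.** Suppose that all rounds are regular. Evaluate the circuits with $z_\tau=1$ exactly for the positive tests, so that the circuit of round $t$ outputs $M_t$. We claim that the edges that fire during rounds $1,\dots,q$ are exactly:

1. the edges $gs$ for gates $g$ of value 1;
2. the edges of the chosen paths;
3. both cells of each needle with bit 1, and the earlier cell of each needle with bit 0;
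4. for each test $\tau=(u,u')$, the edge $z_\tau s$ if $\tau$ is positive, and the edge $z_\tau u'$ otherwise.

Define the *territory* of a core vertex to consist of that vertex, the chosen paths ending at it, and the vertices $z_\tau$ that item 4 attaches to it. Territories are disjoint, and each induces a tree without walls. An edge between the territories of two core vertices is of one of three kinds:

- the cell joining the two vertices;
- an eraser edge, which occurs only if that cell is covered;
- the wall $z_\tau u$ of a nonpositive test on the two vertices.

We prove the claim by induction along the sweep of Lemma 2.1. By the induction hypothesis, the cluster of $s$ consists of $s$ and the inputs and gates of value 1 processed so far. Every other nonsingleton cluster is a connected part of one territory, or a union of such parts for the vertices of one needle.

*Gate edges.* When $gs$ is visited, $g$ and the gates it feeds are singletons. The only later edges from $g$ to the cluster of $s$ are wires from predecessors of value 1. So the edge fires exactly when $g$ has value 1.

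*Network edges.* A switch of value 1 is in the cluster of $s$. Its two network edges cannot fire, because their other ends have walls to $s$.

A switch of value 0 lies on a chosen path. For an edge of that path, the cluster on the side away from the core is a piece of the path. The only edges from this piece to other territories are eraser edges. These correspond to covered cells, so they do not join the territories of one needle. The visited edge is thus the only edge between its two clusters, and it fires.

*Cells.* A covered cell placed in round $t$ belongs to $S_t$. An eraser edge of round $t$ has just been attached to the clusters of its endpoints, so it cannot fire.

For a needle, the only edges among its three territories are its two cells and, if its bit is 0, the wall of its test. That wall joins the territories of its two $U$-vertices, so the earlier cell always fires. If the bit is 1, the later cell fires too. If the bit is 0, the wall was attached in the preceding round and prevents the later cell from firing.

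*Test edges.* When $z_\tau u'$ is visited, $z_\tau$ is a singleton. The edge fails to fire exactly when $u$ and $u'$ are in the same cluster. Since no pair is tested twice, this happens exactly when $\tau$ is positive. In that case $z_\tau s$ fires, because the gates fed by $z_\tau$ are still singletons. Otherwise $z_\tau$ joins the cluster of $u'$, and the wall $u's$ prevents $z_\tau s$ from firing.

This completes the induction, and item 4 gives the lemma. ∎

### A.2 Proof of Lemma 3.4

Write $y=uv$ and $j=k-2$. Include the edge $y$, and include every other pair containing $u$ or $v$ independently with probability $p$. Let $\Gamma$ be the common neighborhood of $u$ and $v$. Its size is binomial with mean $(2K-2)p^2\ge2N-2$, so $|\Gamma|\ge N$ with probability $1-o(1)$. In that case, embed the input graph in $\Gamma$ by a uniformly random injection. Include each pair not yet decided independently with probability $p$.

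If the input is $G(N,p)$, the output is distributed as $Y\cup\{y\}$. If the input has a planted clique, the output also has a clique on a uniformly random $j$-subset of $\Gamma$.

Now consider the union of $Y$ and a clique on $B_y$. Conditioned on its edges at $u$ and $v$, the set $B_y\setminus\{u,v\}$ is likewise a uniform $j$-subset of $\Gamma$. The remaining pairs outside this clique are independent with probability $p$. It therefore suffices to compare the two distributions of the edges at $u$ and $v$.

Let $J$ and $J'$ be independent uniform $j$-subsets of the other $2K-2$ vertices. The likelihood ratio of the two distributions is $p^{-2j}\Pr_J[J\subseteq\Gamma]$. Its second moment is

$$\mathbb E\,p^{-2|J\cap J'|}\ \le\ \sum_{i\ge0}p^{-2i}\binom ji\Big(\frac j{2K-2}\Big)^i\ \le\ \exp\Big(\frac{j^2}{p^2(2K-2)}\Big)=1+o(1),$$

since $j^2=O(N^{1/5})$ and $p^2K\ge N$. By Cauchy–Schwarz, the total variation distance is $o(1)$. ∎
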